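# Beyond Coverage Without Conservatism: A Sharp Planning-Horizon Exponent for Tabular Bayes-Adaptive Offline RL

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian offline reinforcement learning (RL) replaces uncertainty penalties with test-time adaptation. We ask what this achieves in the *true* environment, for the exact Bayes-adaptive policy deployed over many episodes with effective planning horizon $L$. In every finite episodic MDP with uniform Dirichlet priors, its long-run return is, with high probability, within $\varepsilon$ of the usual pessimistic guarantee **with the penalties on any $k$ model parameters removed**. For fixed $k$, problem size and confidence, $L=\tilde O(\varepsilon^{-(k+1)})$ suffices, and this exponent is optimal in the worst case. As a consequence, the policy is near-optimal at polynomial cost when each action has boundedly many outcomes and all policies visit states at comparable rates. We also treat arbitrary finite model classes that contain the truth and have prior masses at least $e^{-K}$. With $n$ offline samples and $T$ episodes, the expected loss against any policy of concentrability $C$ is $O(\sqrt{CK/n}+\sqrt{K/T}+LK/T)$. This requires no coverage of the Bayes policy and is tight when $K\gtrsim 1+\log L$.

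## 1 Introduction

Offline RL learns from a fixed dataset, which usually says little about many actions. The standard response is conservatism: the learner subtracts a penalty wherever data are scarce. The resulting policy is as good as any comparator, minus the penalties that the comparator would collect (Jin et al., 2021). One unseen action on the comparator's path can make this guarantee vacuous.

The Bayesian alternative maximizes posterior expected return over history-dependent policies (Duff, 2002; Ghosh et al., 2022). Ni et al. (2025) showed that it can compete with conservative methods in practice, especially on low-quality data. Their suboptimality bound, however, requires the data to cover both the optimal policy and the Bayes policy. It therefore does not apply to the uncovered actions that motivate the approach. Ni et al. (2026) list guarantees for adaptive policies that discover such actions as an open direction.

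The difficulty is that Bayes-optimality holds on average, while we care about one environment. The generic conversion divides by the prior mass of a neighborhood of the truth (Chen et al., 2022). That mass is exponentially small in the dimension of the *whole* model.

We show that in tabular MDPs with uniform Dirichlet priors, the exponent counts only the parameters that the *comparator* needs and the data omit. Our results concern exact posteriors and exact planning.

- **Reach beyond the data.** Over a long deployment, the Bayes-adaptive policy attains the pessimistic guarantee with $k$ parameters exempt from penalty. The worst-case planning horizon needed for accuracy $\varepsilon$ has exponent exactly $k+1$ (Theorem 1 and Proposition 1).
- **Accumulation.** The exemption is renewed in every episode. With boundedly many outcomes per action and comparable state visitation, this gives a polynomial guarantee against the optimal policy (Corollary 1).
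- **Single-policy coverage.** In any finite class containing the truth, coverage of the comparator alone suffices. We determine the worst-case cost of adaptation up to constants when $K\gtrsim1+\log L$ (Theorems 2 and 3). A version holds without resets when value spans and Bayes regret are small (Theorem 4).

## 2 Background on Bayes-Adaptive Offline RL

**Models and data.** Episodes have $H$ steps and a fixed initial state. States include the step index, and the sets of states, actions and rewards are finite. A model $m$ assigns to each state-action pair $x$ a distribution $m_x$ over outcomes $(r,s')$. The total reward of an episode lies in $[0,1]$ in every model.

An episode policy $\pi$ may be randomized and history-dependent. Its expected return is $J(\pi,m)$, and it visits $x$ with probability $d^\pi_m(x)$. The true model $m^*$ is fixed. The dataset $\mathcal D$ consists of $n$ independent transitions with $x\sim\beta$ and outcome drawn from $m^*_x$.

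**The Bayes-adaptive policy.** For a belief $\rho$ over models, write $J(\pi,\rho)=\mathbb E_{m\sim\rho}J(\pi,m)$. Episodes are discounted by $\gamma\in(0,1)$, and $L=1/(1-\gamma)$ is the *planning horizon*. The best posterior expected discounted return over all history-dependent strategies satisfies

$$V(\rho)=\max_\pi\big\{J(\pi,\rho)+\gamma\,\mathbb E\,V(\rho')\big\},\tag{1}$$

where $\rho'$ is the posterior after one episode of $\pi$ in a model drawn from $\rho$.

Let $\rho_0$ be the prior, and let $\rho_t$ be the posterior given $\mathcal D$ and the first $t-1$ episodes. In episode $t=1,\dots,T$, the Bayes-adaptive policy plays a maximizer $\pi_t$ of (1) at $\rho_t$. Ties are broken arbitrarily.

**Bayes regret.** Let $R>0$ be any upper bound on

$$W(\rho)=L\,\mathbb E_{m\sim\rho}\max_\pi J(\pi,m)-V(\rho)\ \ge 0$$

over all posteriors reachable from $\rho_0$. The choice $R=L$ is always valid.

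**Two laws.** We write $\mathbb P^*,\mathbb E^*$ for the data and deployment under $m^*$. We write $\bar{\mathbb P},\bar{\mathbb E}$ for the same experiment with the model drawn from $\rho_0$. All our guarantees hold under $\mathbb P^*$.

## 3 Illustrative Example for Missing Coverage

**The chain dataset.** At the first state the agent may *exit*, which pays a known reward $1-\varepsilon$. Alternatively, it may enter a chain of $k$ links. Link $i$ succeeds with an unknown probability $\theta_i$, and the $\theta_i$ have independent uniform priors. Passing all links pays $1$, and any failure pays $0$. After an exit or a failure, the agent idles until step $H=k$.

The dataset contains only exits. In the true MDP, every link always succeeds. For $k=1$, this is a variant of the skewed bandit of Ni et al. (2025).

**Proposition 1.** *If $\varepsilon\le1/4$ and $L\le\varepsilon^{-(k+1)}/4$, the Bayes-adaptive policy exits in every episode. It therefore loses $\varepsilon$ per episode forever.*

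*Proof.* The chain beats the exit only if every $\theta_i>1-\varepsilon$. This has probability $\varepsilon^k$, and the gain is at most $\varepsilon$. Even if entering revealed the whole model, its value in (1) would be at most

$$\tfrac12+(L-1)(1-\varepsilon+\varepsilon^{k+1})<L(1-\varepsilon).$$

The right side is the value of always exiting. So the policy exits, and its belief does not change. ∎

The next section shows that no tabular MDP or dataset forces a larger exponent, however many other parameters are unknown.

## 4 Guarantees in the True MDP

### 4.1 How Far Beyond the Data Does Adaptation Reach?

**Dirichlet priors.** Each pair $x$ has a known list $\mathcal Y_x$ of possible outcomes, and hence $k_x=|\mathcal Y_x|-1$ free parameters. The truth $m^*_x$ is any distribution on this list, with zeros allowed. Under the prior, the $m_x$ are independent and uniform on their simplices.

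Let $N=\sum_x|\mathcal Y_x|$ be the problem size. For $\delta\in(0,1)$, put

$$\ell=4\log\frac{2NL}{\delta},\qquad \Lambda=\Big(\frac{2N\log_2(2L)}{\delta}\Big)^4 .$$

**The benchmark.** Let $n_t(x)$ count the offline and online samples of $x$ before episode $t$. Define the penalty

$$b_t(x)=\min\Big\{1,\sqrt{2k_x\ell/n_t(x)}\Big\},$$

with $b_t(x)=0$ when $k_x=0$. The policy itself never uses this quantity.

**Definition 1 (Trimmed pessimistic value).**

$$v_t(k)=\max_{\pi}\ \max_{U:\ \sum_{x\in U}k_x\le k}\Big\{J(\pi,m^*)-\sum_{x\notin U}d^\pi_{m^*}(x)\,b_t(x)\Big\}.$$

Up to constants and the choice of confidence width, $v_1(0)$ is the standard guarantee for pessimism. The value $v_t(k)$ waives the penalty on a set $U$, where there may be no data at all. With binary outcomes, it deletes the $k$ largest terms of the sum. It is nondecreasing in $t$.

**Theorem 1.** *Use the priors above. Let $k\ge1$ be an integer, let $\varepsilon,\delta\in(0,1)$, and set $\alpha=\varepsilon/(8k)$ and $Z=(\Lambda/\alpha)^k$. Suppose*

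$$L\ \ge\ 12\,\ell^2\,\Lambda^k\,(8k/\varepsilon)^{k+1}.\tag{2}$$

*Then for every $m^*$, $\beta$, $n\ge0$ and $T\ge1$, with probability at least $1-3\delta$,*

$$\frac1T\sum_{t=1}^T\big[v_t(k)-J(\pi_t,m^*)\big]_+\ \le\ \varepsilon+5\sqrt{\frac{HN\ell}{T}}+\frac{16\,Z R\,K_T}{\varepsilon T},\tag{3}$$

*where $K_T=N\log(n+T+1)+\log(2/\delta)$.*

*Proof sketch.* Define the *investment* of episode $t$ by

$$\Gamma_t=V(\rho_t)/L-J(\pi_t,\rho_t).$$

It is the amount by which the policy expects its future average return to exceed its present return. The proof has two parts.

1. Suppose $\pi_t$ falls short of $v_t(k)$. We build a trial strategy that follows the comparator and abandons it once the pairs in $U$ stop resembling the truth. Log-concavity of the posterior bounds the cost of this trial *relative to its probability of success*. Under (2), this forces $\Gamma_t\ge\varepsilon/(8Z)$.
2. The total investment has exponential tails under $\bar{\mathbb P}$, so it is at most $2RK_T$ with high probability under $\mathbb P^*$.

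Hence such episodes are few. Appendix B gives the full proof.

**Remark 1 (The exponent is sharp).** For fixed $k,N,\delta$, condition (2) holds with $L=\varepsilon^{-(k+1)}\,\mathrm{polylog}(1/\varepsilon)$. It does not involve $n$ or $T$, and the last two terms of (3) vanish as $T$ grows. The chain of Section 3 has $N=3k$ and $v_1(k)=1$. Thus the worst-case long-run loss against $v_t(k)$ is $L^{-1/(k+1)}$, up to logarithms and constants depending on $k,N,\delta$.

**Remark 2 (Adaptation is necessary).** Change the exit reward in the chain to $1/2$. The dataset is the same whether all links succeed or all fail. Any episode policy chosen from the data and then held fixed falls at least $1/4$ below $v_1(k)$, in expectation, in one of these two MDPs.

### 4.2 When Do Small Discoveries Add Up?

The comparator and the set $U$ in Definition 1 may change with $t$. Once the agent has sampled a pair often, the exemption can be spent elsewhere. Theorem 1 therefore lets the policy chain together local improvements. Write $d^\pi_{m^*}(s)$ for the probability of visiting state $s$.

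**Corollary 1.** *Suppose $d^\pi_{m^*}(s)\le\mu\,d^{\pi'}_{m^*}(s)$ for all policies $\pi,\pi'$ and all $S$ nonterminal states $s$. Under the hypotheses of Theorem 1 with $k\ge\max_xk_x$, let $\eta$ be the right side of (3). With probability at least $1-3\delta$,*

$$\max_\pi J(\pi,m^*)-\frac1T\sum_{t=1}^TJ(\pi_t,m^*)\le\mu S\Big(\eta+5\mu\sqrt{HN\ell/T}\Big).$$

When $\max_xk_x$ is bounded, any target accuracy is reached with $L$ and $T$ polynomial in its inverse and in $N,\mu,1/\delta,\log(n+2)$. The dataset may omit every optimal action.

### 4.3 What Holds for General Model Classes?

We now allow arbitrary dependence across state-action pairs. The next bound does not involve the number of states or actions, and it does not assume that the class can be learned online.

**Assumption 1.** The prior is supported on a finite class $\mathfrak M$ containing $m^*$, and $\rho_0(m)\ge e^{-K}$ for all $m\in\mathfrak M$.

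For a uniform prior, $K=\log|\mathfrak M|$. We measure the coverage of a single policy by

$$\mathcal C(\pi)=\sum_x d^\pi_{m^*}(x)^2/\beta(x).$$

**Theorem 2.** *Under Assumption 1, for every policy $\pi$ and all $n,T\ge1$,*

$$J(\pi,m^*)-\frac1T\,\mathbb E^*\sum_{t=1}^TJ(\pi_t,m^*)\ \le\ \sqrt{\frac{2\,\mathcal C(\pi)K}{n}}+\sqrt{\frac K{2T}}+\frac{2R(K+1)}T .\tag{4}$$

The first term has the form of the pessimistic guarantee (Uehara and Sun, 2022). The second accounts for overestimation that is corrected at test time. The third accounts for deliberate exploration. With $R=L$, all three are needed.

**Theorem 3.** *There is a universal $c>0$ with the following property. Let $n,T,C\ge1$, $L>1$ and $K\ge\max\{8,2\log(5L)\}$. There is a problem with $H=1$ satisfying Assumption 1, and a policy with $\mathcal C(\pi)\le C$, for which the left side of (4) is at least*

$$c\,\min\Big\{1,\ \sqrt{CK/n}+\sqrt{K/T}+LK/T\Big\}.$$

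In this range of $K$, adaptation can stand in for conservatism in every class once $T\gg LK$. It can fail to do so when $T\lesssim LK$. Appendix C proves both theorems.

### 4.4 Are Resets Needed?

Some ability to recover is needed, since an irreversible first mistake cannot be corrected. For the coverage guarantee, a bound on value spans can take the place of resets.

Consider one trajectory of $T$ steps in a stationary finite MDP with rewards in $[0,1]$. Here $\gamma$ discounts steps, and the agent acts greedily with respect to the Bayes value $V(s,\rho)$. Let $V^*_m$ be the optimal value function of $m$. Let $R$ bound $\mathbb E_{m\sim\rho}V^*_m(s)-V(s,\rho)$ over all states and reachable posteriors.

**Theorem 4.** *Suppose Assumption 1 holds and $\max V^*_m-\min V^*_m\le\sigma$ for all $m\in\mathfrak M$. Let $d$ be a stationary state-action distribution of some policy in $m^*$, with mean reward $g$ and $C=\sum_xd(x)^2/\beta(x)$. Then*

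$$g-\frac1T\,\mathbb E^*\sum_{t=1}^Tr_t\le(1+\sigma)\Big(\sqrt{\frac{2CK}n}+\sqrt{\frac K{2T}}\Big)+\frac{2R(K+1)+\sigma}T+\frac{2R+\sigma}L .$$

Unlike Theorem 2, this bound is informative only when $R$ and $\sigma$ are small compared with $L$.

## 5 Discussion

**Guidelines suggested by the theory.**

- *Count what the better policy is missing.* In the tabular setting, a poor dataset is a mild obstacle if improvements need few unseen parameters at a time. It can be a severe one if they need many at once.
- *Choose the planning horizon from both sides.* A longer horizon extends the policy's reach (Theorem 1). In the worst class, it also lengthens the deployment needed to repay exploration (Theorem 3).

**Conclusion.** Over a sufficiently long episodic deployment, exact Bayesian planning recovers the guarantee of pessimism in finite classes containing the truth. With uniform Dirichlet priors it achieves more, and the number of missing parameters sets the required planning horizon.

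**Limitations and future work.** Our results do not cover approximate planners or ensembles that exclude the truth. Theorem 1 is sharp in the exponent of $\varepsilon$, but we do not claim that its factor $(N/\delta)^{4k}$ is necessary. The lower bounds concern the Bayes-adaptive policy; optimistic algorithms learn tabular MDPs in polynomially many episodes (Azar et al., 2017). It remains to be seen how far hierarchical priors can lower the exponent.

## A Related Work

**Bayesian offline RL.** The bound of Ni et al. (2025) involves the concentrability of the Bayes policy, and that of Fellows et al. (2025) involves a supremum over policies. Theorem 2 requires coverage of the comparator only, at the cost of terms that vanish with $T$. Theorem 1 also dispenses with part of the comparator's coverage.

**Bayes-optimal policies in a fixed environment.** Chen et al. (2022) treat communicating MDPs with a fixed horizon and pay the inverse prior mass. Theorem 4 pays its logarithm, for a discounted objective and covered comparators. Lattimore (2016) analyzes the Bayes-optimal policy for two Gaussian arms. Kolter and Ng (2009) show that Bayesian exploration can stop short of a near-optimal policy. Proposition 1 is a quantitative instance of this, and Theorem 1 supplies the matching exponent.

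**Hybrid RL.** Ross and Bagnell (2012) and Song et al. (2023) showed that online data let algorithms compete with covered policies without pessimism. The myopic case of Theorem 2 is a Bayesian form of the first of these arguments. Tan and Xu (2024) split state-action pairs into offline and online parts to analyze optimistic algorithms. Our object is the maximizer of (1), whose exploration we cannot design.

**Borrowed ideas.** Rosenberg et al. (2009) bound total experimentation in prior expectation, by the telescoping argument used in Lemma 2. The passage to exponential moments is due to Khas'minskii (1959). Comparing a patient Bayesian with a trial strategy goes back at least to Fudenberg and Levine (1993), and a trade-off like that of Proposition 1 appears in Berry et al. (1997). Contracting a simplex toward a point is familiar from Blum and Kalai (1999). Lemma 3 follows Manole and Ramdas (2023), and Lemma 5 uses the square-root device of Walker (2004).

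## B Proofs for Dirichlet Priors

The auxiliary lemmas are in Appendix D.

### B.1 Proof of Theorem 1

Write $j\wedge L=\min\{j,L\}$, and define

$$u_x(m)=\mathrm{TV}(m_x,m^*_x),\qquad w_x(j)=\sqrt{\frac{k_x\ell}{2(j\wedge L)}}.$$

We have $H\le N$, $k_x\le N$ and $\Lambda\ge16N^4$. Condition (2) therefore implies

$$2w_x(L)\le\alpha/H,\qquad \ell/L\le\tfrac12,\qquad \log\Lambda\le\ell,\qquad 1+\log(1/\alpha)\le\ell.\tag{5}$$

**Step 1: Control the posterior.** Draw the successive outcomes of each pair in advance, as an i.i.d. sequence. Let $\hat p_{x,j}$ be the empirical distribution of the first $j$. Lemma 3 with $\lambda=\log\Lambda$ and a union bound show that, with probability at least $1-\delta$,

$$(j\wedge L)\,\mathrm{KL}(\hat p_{x,j}\|m^*_x)\le k_x\log\Lambda\quad\text{for all }x\text{ and }j\ge1.\tag{6}$$

Assume (6) and fix $t$. The posterior $\rho_t$ is a product over pairs. Let

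$$G=\{m:\ u_x(m)\le b_t(x)+\alpha/H\text{ for all }x\},\qquad F_x(u)=\rho_t(u_x\le u).$$

By Lemma 4 and (5),

$$\rho_t(G)\ge1-1/L,\qquad F_x(u)\le(\Lambda u/\alpha)^{k_x}F_x(\alpha)\quad\text{for }\alpha\le u\le1.\tag{7}$$

**Step 2: Compare the two policies in each model.** Let $e_t=\sum_xd^{\pi_t}_{m^*}(x)b_t(x)$. Call episode $t$ *improvable* if

$$v_t(k)\ge J(\pi_t,m^*)+e_t+\varepsilon.$$

Suppose it is, and let $(\pi,U)$ attain $v_t(k)$. Pairs with $k_x=0$ carry no penalty, so we remove them from $U$. Then $|U|\le k$.

For $m\in G$, let $\tilde m$ equal $m^*$ on $U$ and $m$ elsewhere. Visit probabilities sum to $H$, so Lemma 1 gives

$$\begin{aligned}
J(\pi,m)&\ge J(\pi,\tilde m)-\textstyle\sum_{x\in U}d^\pi_m(x)u_x,\\
J(\pi,\tilde m)&\ge v_t(k)-\alpha,\\
J(\pi_t,m)&\le J(\pi_t,m^*)+e_t+\alpha .
\end{aligned}$$

Put $\Delta(m)=J(\pi,m)-J(\pi_t,m)$. Pairs in $U$ with $u_x\le2\alpha$ contribute at most $2k\alpha$ to the first sum, and $2\alpha+2k\alpha\le\varepsilon/2$. Since $\Delta\ge-1$ always, every $m$ satisfies

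$$\Delta(m)\ge\frac\varepsilon2-\sum_{x\in U:\,u_x>2\alpha}d^\pi_m(x)\,u_x-2\cdot\mathbf 1\{m\notin G\}.\tag{8}$$

**Step 3: Construct a trial strategy.** Starting from episode $t$, play $\pi$ and record the new samples of each $x\in U$. End the trial after an episode if, for some $x\in U$, the empirical distribution of its $j\ge1$ new samples is at total variation distance more than $\alpha+w_x(j)$ from $m^*_x$. After that, play $\pi_t$ forever.

This strategy uses $m^*$ as a constant. That is allowed, because $V(\rho_t)$ dominates the posterior value of every strategy.

In model $m$, let $\tau(m)\in[1,L]$ be the expected discounted number of trial episodes. The strategy has value

$$L\,J(\pi_t,m)+\Delta(m)\,\tau(m).$$

The expected discounted number of visits to $x$ during the trial is $d^\pi_m(x)\tau(m)$.

Draw the new samples in advance as well. Call them *accurate* if, for all $x\in U$ and $j\ge1$, the $j$-th empirical distribution is within $w_x(j)$ of $m_x$. By Lemma 3 with $\lambda=\ell$ and Pinsker's inequality, accuracy fails with probability at most $\log_2(2L)/L\le\ell/L$. We draw two conclusions.

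- If $u_x\le\alpha$ for all $x\in U$, accurate samples never end the trial. Hence $\tau(m)\ge L/2$.
- If $u_x>2\alpha$, accurate samples end the trial once $2w_x(j)\le u_x/2$. By (5), this holds for $j=\lceil8k_x\ell/u_x^2\rceil$. Inaccurate samples add at most $L\cdot\ell/L$ to the expected discounted number of visits. Hence $d^\pi_m(x)\tau(m)\le10k_x\ell/u_x^2$.

Multiply (8) by $\tau(m)$ and integrate over $\rho_t$. With $p=\prod_{x\in U}F_x(\alpha)$, we obtain

$$L\Gamma_t\ \ge\ \frac{\varepsilon Lp}4-10\,\ell\sum_{x\in U}k_x\,\mathbb E_{\rho_t}\Big[\frac{\mathbf 1\{u_x>\alpha\}}{u_x}\Big]-2.\tag{9}$$

**Step 4: Bound the cost by the success probability.** Taking $u=1$ in (7) shows that each factor $(\Lambda/\alpha)^{k_x}F_x(\alpha)$ is at least $1$. The product of these factors over $U$ is at most $Zp$. Hence $Zp\ge1$, and each factor is at most $Zp$.

Since $k_x\ge1$ on $U$, (7) now gives $F_x(u)\le uZp$ for $u\in[\alpha,1]$. Therefore

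$$\mathbb E_{\rho_t}\Big[\frac{\mathbf 1\{u_x>\alpha\}}{u_x}\Big]\le1+\int_\alpha^1\frac{F_x(u)}{u^2}\,du\le Zp\,\big(1+\log(1/\alpha)\big)\le\ell Zp .$$

Substituting into (9) yields

$$L\Gamma_t\ge p\,\big(\varepsilon L/4-12k\ell^2Z\big).$$

Condition (2) says precisely that $12k\ell^2Z\le\varepsilon L/8$. So every improvable episode has

$$\Gamma_t\ge\varepsilon p/8\ge\varepsilon/(8Z).$$

**Step 5: Count the improvable episodes.** Each pair is sampled at most $n+T$ times. Applying (11) below to each pair gives $d\mathbb P^*/d\bar{\mathbb P}\le(n+T+1)^N$. By Lemma 2 and Markov's inequality,

$$\mathbb P^*\Big(\sum_{t\le T}\Gamma_t>2RK_T\Big)\le(n+T+1)^N\cdot2e^{-K_T}=\delta.$$

Outside this event, and given (6), at most $16ZRK_T/\varepsilon$ episodes are improvable.

**Step 6: Sum the policy's own penalties.** The quantity $e_t$ is the conditional mean of the sum of $b_t$ along episode $t$, and that sum lies in $[0,H]$. The $j$-th online visit to $x$ has penalty at most $\sqrt{4k_x\ell/j}$. If $x$ receives $T_x$ online visits, the realized total is therefore at most

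$$\sum_x4\sqrt{k_x\ell T_x}\le4\sqrt{HN\ell T}.$$

By the Azuma–Hoeffding inequality, with probability at least $1-\delta$,

$$\sum_{t\le T}e_t\le4\sqrt{HN\ell T}+H\sqrt{T\log(1/\delta)/2}\le5\sqrt{HN\ell T}.\tag{10}$$

Finally, $[v_t(k)-J(\pi_t,m^*)]_+\le\varepsilon+e_t+\mathbf 1\{t\text{ is improvable}\}$. Summing over $t$ proves (3). ∎

### B.2 Proof of Corollary 1

All quantities in this proof refer to $m^*$. Let $\bar\pi$ be a Markov policy with the same visit probabilities as $\pi_t$, and let $A$ be its advantage function. Let $\pi^*$ be a deterministic Markov optimal policy. The performance difference identity (Kakade and Langford, 2002) gives

$$g_t:=J(\pi^*)-J(\pi_t)=\sum_sd^{\pi^*}(s)\,A(s,\pi^*(s)).$$

So some state $s$ satisfies $d^{\bar\pi}(s)A(s,\pi^*(s))\ge g_t/(\mu S)$.

Let $\pi'$ play $\pi^*(s)$ at $s$ and follow $\bar\pi$ elsewhere. A state occurs at most once per episode, so

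$$J(\pi')-J(\pi_t)=d^{\bar\pi}(s)A(s,\pi^*(s)).$$

Every pair $x\ne(s,\pi^*(s))$ has $d^{\pi'}(x)\le\mu\,d^{\bar\pi}(x)$. Taking $U=\{(s,\pi^*(s))\}$ gives $v_t(k)\ge J(\pi')-\mu e_t$. Hence

$$g_t\le\mu S\,\big(v_t(k)-J(\pi_t)+\mu e_t\big).$$

Average over $t$ and apply (3) and (10), which hold on the same event. ∎

## C Proofs for General Model Classes

### C.1 Proof of Theorem 2

Since $V(\rho_t)\ge L\,J(\pi,\rho_t)$,

$$J(\pi,m^*)-J(\pi_t,m^*)\le\big[J(\pi,m^*)-J(\pi,\rho_t)\big]+\big[J(\pi_t,\rho_t)-J(\pi_t,m^*)\big]+\Gamma_t .$$

**Step 1: The comparator's error.** Lemma 1 and Cauchy–Schwarz give

$$J(\pi,m^*)-J(\pi,m)\le\sqrt{\mathcal C(\pi)\,\mathbb E_{x\sim\beta}\mathrm{TV}(m_x,m^*_x)^2}.$$

By Lemma 5 and Jensen's inequality, the first bracket has expectation at most $\sqrt{2\mathcal C(\pi)K/n}$.

**Step 2: Overestimation.** Let $\mathrm{TV}_t$ be the distance between the conditional laws of episode $t$ under $\mathbb P^*$ and $\bar{\mathbb P}$. The second bracket is at most $\mathrm{TV}_t$. Assumption 1 gives $d\mathbb P^*/d\bar{\mathbb P}\le e^K$, so $\mathrm{KL}(\mathbb P^*\|\bar{\mathbb P})\le K$. The chain rule and Pinsker's inequality yield $\mathbb E^*\sum_t\mathrm{TV}_t^2\le K/2$. Hence $\mathbb E^*\sum_t\mathrm{TV}_t\le\sqrt{TK/2}$.

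**Step 3: Investment.** By Jensen's inequality and Lemma 2,

$$\mathbb E^*\sum_t\frac{\Gamma_t}{2R}\le\log\mathbb E^*\exp\Big(\sum_t\frac{\Gamma_t}{2R}\Big)\le K+\log2.$$

Adding the three bounds proves (4). ∎

### C.2 Proof of Theorem 3

We give one instance for each term and use whichever has the largest loss. In each instance the comparator is optimal, and arm $0$ pays $1/2$ and reveals nothing. If arm $0$ is optimal at $\rho$, then $V(\rho)=\frac12+\gamma V(\rho)$, so $V(\rho)=L/2$. Thus arm $0$ is not played when $V(\rho)>L/2$.

The first two instances have two models, in which arm $1$ is Bernoulli with mean $\frac12\pm\xi$, where $\xi\le1/4$. The truth has prior mass $e^{-K}$. Each sample of arm $1$ contributes divergence at most $16\xi^2$.

Suppose a sequence of observations has total divergence at most $K/8$. Let $E$ be the event that the likelihood ratio in favor of the truth ever exceeds $e^{K/2}$. By Ville's inequality, $E$ has probability at most $e^{-K/2}$ under the other model. Data processing then gives

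$$\mathbb P^*(E)\le\frac{K/8+\log2}{K/2}<\frac12 .$$

Outside $E$, the posterior mass $q$ of the truth stays below $2e^{-K/2}\le2/(5L)$.

**The offline term.** Let the true mean be $\frac12+\xi$, with $\xi=\min\{\frac14,\sqrt{CK/(128n)}\}$, and let $\beta(1)=1/C$. Apply the preceding argument to the dataset. Outside $E$, playing arm $1$ has value at most

$$\big(\tfrac12-\xi+2q\xi\big)+(L-1)\big(\tfrac12+q\xi\big)<L/2.$$

So the policy plays arm $0$ forever. Its expected loss is at least $\xi/2$.

**The overestimation term.** Let the true mean be $\frac12-\xi$, with $\xi=\min\{\frac14,\sqrt{K/(128T)}\}$, and let $\beta(0)=1$. Apply the argument to the $T$ episodes. Outside $E$, the posterior mean of arm $1$ stays above $1/2$, so arm $0$ is never played. The expected loss is again at least $\xi/2$.

**The exploration term.** If $L<32$, the previous instance suffices. Otherwise let $j=\lfloor L/16\rfloor$, so that $j\ge\max\{2,L/24\}$. Besides arm $0$, there are a *probe* and $M=\lfloor e^K\rfloor-1$ *doors*.

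The probe always pays $0$. In model $m_i$, door $i$ pays $1$, the other doors pay $0$, and the probe's terminal state reveals $i$ with probability $1/j$. In $m^*$, all doors pay $0$ and the probe never reveals anything. The prior is uniform on these $M+1$ models, and $\beta(0)=1$.

We have $e^K\ge5L\cdot K/2$. So after $t\le jK/4$ episodes in $m^*$, the posterior odds against $m^*$ are at least

$$(M-t)(1-1/j)^t\ge\tfrac12e^K\cdot e^{-K/2}\ge1.$$

At such a belief, consider probing $j$ times and then playing the revealed door, or arm $0$ if none was revealed. Since $\gamma^j\ge15/16$, this exceeds $L/2$ by at least

$$-\frac j2+\frac12\,(1-e^{-1})\cdot\frac{15}{16}\cdot\frac L2>0.$$

So the policy avoids arm $0$ and earns nothing during these episodes. Its average loss is at least $\frac12\min\{1,LK/(96T)\}$. ∎

### C.3 Proof of Theorem 4

Put $g_m=\min_sV^*_m(s)/L$ and $h_m=V^*_m-Lg_m\in[0,\sigma]$. The Bellman gap of $x=(s,a)$ is

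$$c_m(x)=g_m+h_m(s)-\mathbb E_{m_x}[r+\gamma h_m(s')]\ge0.$$

Replace $m_x$ by $m^*_x$, integrate against $d$, and use stationarity. This gives

$$g_m\ge g-\sigma/L-(1+\sigma)\,\mathbb E_{x\sim d}\mathrm{TV}(m_x,m^*_x).$$

Let $\bar g_t,\bar h_t,c_t$ be the means under $\rho_t$ of $g_m$, $h_m(s_t)$ and $c_m(s_t,a_t)$. By Lemma 5 and Cauchy–Schwarz,

$$\mathbb E^*\bar g_t\ge g-\sigma/L-(1+\sigma)\sqrt{2CK/n}.$$

Next let $W_t=\mathbb E_{m\sim\rho_t}V^*_m(s_t)-V(s_t,\rho_t)\in[0,R]$. Subtracting the two Bellman equations gives $W_t=c_t+\gamma\bar{\mathbb E}_tW_{t+1}$. Hence $\bar{\mathbb E}_tW_{t+1}\le W_t-c_t+R/L$. Lemma 2(a), used as in Step 3 of C.1, yields

$$\mathbb E^*\sum_tc_t\le2R\,(K+1+T/L).$$

Finally, $\bar{\mathbb E}_t[r_t+\gamma\bar h_{t+1}]=\bar g_t+\bar h_t-c_t$. Replacing $\bar{\mathbb E}_t$ by $\mathbb E^*_t$ costs at most $(1+\sigma)\mathrm{TV}_t$, and Step 2 of C.1 bounds the sum of these costs. Summing over $t$ and using $\sum_t(\bar h_t-\gamma\bar h_{t+1})\ge-\sigma$ completes the proof. ∎

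## D Auxiliary Lemmas

**Lemma 1 (Simulation).** *For any policy $\pi$ and models $m,m'$,*

$$|J(\pi,m)-J(\pi,m')|\le\sum_xd^\pi_m(x)\,\mathrm{TV}(m_x,m'_x).$$

*Proof.* Couple the two episodes maximally until they first differ. They first differ at $x$ with probability at most $d^\pi_m(x)\mathrm{TV}(m_x,m'_x)$. Their returns differ by at most $1$. ∎

**Lemma 2 (Total investment).**

*(a) Let $W_t\in[0,R]$ and $c_t\ge0$ be adapted, with $\mathbb E_tW_{t+1}\le W_t-c_t+\theta R$ for some $\theta\ge0$. Then $\mathbb E\exp\big(\sum_{t\le T}c_t/(2R)\big)\le2e^{\theta T}$.*

*(b) In the episodic setting, $\Gamma_t\ge0$ and $\bar{\mathbb E}\exp\big(\sum_{t\le T}\Gamma_t/(2R)\big)\le2$.*

*Proof.* (a) Since $R\le R+W_t\le2R$,

$$\mathbb E_t[R+W_{t+1}]\le(R+W_t)\Big(1+\theta-\frac{c_t}{2R}\Big)\le(R+W_t)\,e^{\theta-c_t/(2R)}.$$

So $(R+W_t)\exp\sum_{i<t}\big(c_i/(2R)-\theta\big)$ is a supermartingale. Compare times $1$ and $T+1$.

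(b) Repeating $\pi_t$ forever shows that $\Gamma_t\ge0$. Equation (1) gives

$$\Gamma_t=\gamma\big(\bar{\mathbb E}_tV(\rho_{t+1})-V(\rho_t)\big).$$

Posterior means are martingales under $\bar{\mathbb P}$, so $\bar{\mathbb E}_tW(\rho_{t+1})=W(\rho_t)-\Gamma_t/\gamma\le W(\rho_t)-\Gamma_t$. Apply (a) with $\theta=0$. ∎

**Lemma 3 (Empirical distributions).** *Let $\hat p_j$ be the empirical distribution of $j$ i.i.d. draws from a distribution $p$ on $\nu+1\ge2$ points. For every $\lambda>0$,*

$$\mathbb P\big(\exists j\ge1:\ (j\wedge L)\,\mathrm{KL}(\hat p_j\|p)>\nu\lambda\big)\le\log_2(2L)\,\big(2e^{-\lambda/4}\big)^\nu .$$

*Proof.* Agrawal (2020, Theorem I.3) proves that $\mathbb E\exp\big(z\,\mathrm{KL}(\hat p_i\|p)\big)\le(1-z/i)^{-\nu}$ for $0\le z<i$. Take $z=i/2$.

The sequence $(\hat p_j)$ is a reverse martingale, and $\exp(z\,\mathrm{KL}(\cdot\|p))$ is convex. The maximal inequality therefore gives

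$$\mathbb P\Big(\sup_{j\ge i}\mathrm{KL}(\hat p_j\|p)>\frac{\nu\lambda}{2i}\Big)\le2^\nu e^{-\nu\lambda/4}.$$

Take a union bound over the powers of two $i\le L$. For every $j$, one of them satisfies $i\le j\wedge L<2i$. ∎

**Lemma 4 (Dirichlet posteriors).** *Assume (2). Let $x$ be a pair with $\nu=k_x\ge1$ and $j$ samples, satisfying (6) if $j\ge1$. Let $F(u)$ be the posterior probability that $u_x\le u$.*

*(a) If $j\ge1$, then $F(2w_x(j))\ge1-1/(NL)$.*

*(b) For $\alpha\le u\le1$, we have $F(u)\le(\Lambda u/\alpha)^\nu F(\alpha)$.*

*Proof.* Let $B$ be the number of sequences with the observed counts. Under the uniform prior, the observed sequence has probability $1/\big(B\binom{j+\nu}{\nu}\big)$. Under any fixed distribution, it has probability at most $1/B$. Hence

$$\frac{\text{likelihood under any fixed distribution}}{\text{marginal likelihood}}\le\binom{j+\nu}{\nu}\le(j+1)^\nu.\tag{11}$$

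Let $f$ be the posterior density relative to the prior. Then $f(q)=(\max f)\,e^{-j\,\mathrm{KL}(\hat p_{x,j}\|q)}$, with $f\equiv1$ if $j=0$. This function is log-concave, and $\max f\le(j+1)^\nu$ by (11).

(a) By Pinsker's inequality, the posterior mass at distance more than $w_x(j)$ from $\hat p_{x,j}$ is at most

$$\Big[(j+1)\,e^{-\ell j/(j\wedge L)}\Big]^\nu\le(L+1)e^{-\ell}\le\frac1{NL}.$$

For $j>L$, the first inequality uses $ze^{-\ell z}\le e^{-\ell}$ for $z\ge1$. Moreover, (5) and (6) give $\mathrm{TV}(\hat p_{x,j},m^*_x)\le w_x(j)$. The triangle inequality proves (a).

(b) If $j>L$, then (a) and (5) give $F(\alpha)\ge1/2$, and the claim follows from $\Lambda\ge2$.

If $j\le L$, then (6) gives $f(m^*_x)\ge\Lambda^{-\nu}\max f$. Consider the map

$$q\mapsto q'=m^*_x+(\alpha/u)(q-m^*_x).$$

Within the simplex, it sends the ball of radius $u$ about $m^*_x$ into the ball of radius $\alpha$. It scales volume by $(\alpha/u)^\nu$. By log-concavity,

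$$f(q')\ge\min\{f(m^*_x),f(q)\}\ge\Lambda^{-\nu}f(q).$$

Integrating gives $F(\alpha)\ge\big(\alpha/(\Lambda u)\big)^\nu F(u)$. ∎

**Lemma 5 (Offline information persists).** *Under Assumption 1, with or without resets, every $t\ge1$ satisfies*

$$\mathbb E^*\,\mathbb E_{m\sim\rho_t}\mathbb E_{x\sim\beta}\,\mathrm{TV}(m_x,m^*_x)^2\le2K/n.$$

*Proof.* Let $a(m)=\mathbb E_{x\sim\beta}\big[1-\sum_y\sqrt{m_x(y)m^*_x(y)}\big]$. The standard comparison with Hellinger distance gives $\mathbb E_{x\sim\beta}\mathrm{TV}(m_x,m^*_x)^2\le2a(m)$.

Let $\mathrm{LR}_t(m)$ be the likelihood ratio of $m$ to $m^*$ on all observations before time $t$. Each offline factor of $\sqrt{\mathrm{LR}_t(m)}$ has mean $1-a(m)$, and each online factor has conditional mean at most $1$. Hence $\mathbb E^*\sqrt{\mathrm{LR}_t(m)}\le e^{-na(m)}$.

Since $\min\{1,z\}\le\sqrt z$ and $\rho_0(m)\rho_0(m^*)\ge e^{-2K}$,

$$\rho_t(m)\le\min\Big\{1,\frac{\rho_0(m)\,\mathrm{LR}_t(m)}{\rho_0(m^*)}\Big\}\le e^K\rho_0(m)\sqrt{\mathrm{LR}_t(m)}.$$

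Therefore $\mathbb E^*\sum_m\rho_t(m)e^{na(m)}\le e^K$. Jensen's inequality gives $\mathbb E^*\mathbb E_{m\sim\rho_t}a(m)\le K/n$. ∎
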